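# Exact Minimax Gaps for Group Network Inference with Non-Sharp Nulls and Weak Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIMPLE-RC test of Fan, Fan, Lv and Yang (2022) decides whether the membership profiles of $m$ given nodes lie within distance $c_1$ of one another or spread over distance $c_2$. Its theory needs a diverging signal-to-noise ratio and $c_2/c_1\gg\log n$. We find the smallest possible gap $c_2-c_1$, with its constant, for every vanishing tolerance $c_1$ and for weak signals any constant factor above the spectral threshold. Two effects appear. First, not knowing the other nodes' memberships lowers the information carried by an eigenvalue $d$ to exactly $d-q^2/d$, where $q$ is the noise level. Second, a larger tolerance never widens the gap and can narrow it. For a pair of nodes we obtain the exact limit of the minimax risk. The results hold with and without degree heterogeneity, and a polynomial-time spectral test attains them without an eigengap condition. The lower bounds combine a cavity argument with the van Trees inequality.

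*MSC:* Primary 62C20; secondary 62F05.

*Keywords:* Local network inference, minimax lower bound, tolerant testing, cavity method, random matrix theory.

## 1. Introduction

Local network inference asks about selected nodes of a large network and treats all other nodes as nuisance. Fan, Fan, Han and Lv [6] tested whether two nodes have the same membership profile. Fan, Fan, Lv and Yang [7] extended this to groups, to weaker signals, and to the non-sharp null that the profiles lie within $c_1$ of one another. Their SIMPLE-RC test has asymptotically exact size when $c_1$ is far below the noise in one estimated profile. It has full power when the spread $c_2$ under the alternative is far above that noise. Together these conditions force $c_2/c_1\gg\log n$. The eigenvalues used by the test must also exceed the noise level by much more than a factor $\log n$. No lower bound accompanies these results, so it is unclear which restrictions belong to the problem itself.

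In this paper we determine the exact limit. Suppose that the edge probabilities are at most $\theta$ and the nonzero eigenvalues of the mean matrix are at least $d$, and put $q^2=n\theta(1-\theta)$. In the mixed membership model, the minimax risk drops from one to zero at
$$
c_2-c_1=\sqrt{\frac{1-\theta}{d-q^2/d}}\,\Big(\sqrt{2\log m}+\sqrt{2\log m_*}\Big),\qquad m_*=\min\Big\{m,\frac{d}{\theta c_1^2}\Big\}.
$$
Degree heterogeneity changes only the factor $1-\theta$.

The term $q^2/d$ is the price of the nuisance parameters. The usual way to bound local inference from below is to reveal the memberships of all other nodes. That argument gives $d$ in place of $d-q^2/d$, and our result shows that no test attains it at a bounded signal-to-noise ratio. At $d=\sqrt2\,q$, for example, half of the information is lost.

The formula also shows that tolerance is free. Consistent testing is possible with $c_2/c_1\to1$, and the gap can be polynomially smaller than $c_1$. The gap is even nonincreasing in $c_1$. If many nodes sit at both ends of a long segment, they create a strong eigenvalue in that direction. Along a weak direction, therefore, one end holds at most about $m_*$ nodes, which leaves fewer places for an outlier to hide.

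Our main technical result describes what the rest of the network says about one node. To an observer of the network, the node's edges are asymptotically independent, with the unknown memberships replaced by their posterior means. We bound the size of these posterior means sharply by a short, self-contained argument.

Section 2 sets up the model. Section 3 states the limits and the test that attains them. Section 4 outlines the proofs and discusses related works. All proofs are in the Supplementary Material.

## 2. Model setting

Let $X$ be the adjacency matrix of an undirected graph on $[n]$ without self loops, with independent entries $X_{ij}\sim\mathrm{Ber}(h_{ij})$ for $i<j$. As in [7], the mean matrix follows the degree-corrected mixed membership (DCMM) model
$$
H=(h_{ij})=\Theta\Pi P\Pi^T\Theta .
$$
Here $\Theta=\mathrm{diag}(\vartheta_1,\dots,\vartheta_n)$, the rows $\pi_i$ of $\Pi$ are probability vectors in $\mathbb R^K$, and $P$ is positive definite with entries in $[0,1]$. The matrix $H$ has rank $K$ and nonzero eigenvalues $d_1\ge\dots\ge d_K$. The number $K$ is unknown and at most a constant $\bar K\ge2$.

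Given $\theta\in(0,1/2]$, define $z_i=\theta^{-1/2}\vartheta_iP^{1/2}\pi_i$, so that $h_{ij}=\theta z_i^Tz_j$. We consider two classes of mean matrices, both subject to $d_K\ge d$.

* **Mixed membership (MM) class.** Here $\Theta^2=\theta I$, so $\|z_i\|\le1$. Put $w_i=z_i$ and $\kappa=1$.
* **DCMM class.** Here $\kappa\le\|z_i\|\le1$ for all $i$, where $\kappa\in(0,1)$ is a constant. Put $w_i=z_i/\|z_i\|$, which does not depend on $\vartheta_i$.

The distance between two profiles is $\rho_{ij}=\|w_i-w_j\|$. For a given group $\mathcal M\subset[n]$ of size $m$, we test
$$
H_0:\max_{i,j\in\mathcal M}\rho_{ij}\le c_1\qquad\text{versus}\qquad H_a:\max_{i,j\in\mathcal M}\rho_{ij}\ge c_2 .
$$
In the MM class, $\rho_{ij}^2=(\pi_i-\pi_j)^TP(\pi_i-\pi_j)$. We use this distance because it is determined by $H$, whereas $\|\pi_i-\pi_j\|$ is not unless further conditions, such as pure nodes, are imposed. Remark 1 returns to the Euclidean distance.

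For either class, the minimax risk over all randomized tests $\psi$ is
$$
\mathcal R_n=\inf_\psi\Big\{\sup_{H_0}\mathbb P(\psi=1)+\sup_{H_a}\mathbb P(\psi=0)\Big\}.
$$
The results are expressed through
$$
q^2=n\theta(1-\theta),\qquad \sigma^2=\frac{\kappa^{-1}-\theta}{d-q^2/d}.
$$
The parameters $\theta,d,m,c_1,c_2$ may depend on $n$. We write $a\ll b$ for $a/b\to0$, $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Norms are Euclidean or operator norms unless marked otherwise. The matrices $X_S$ and $H_S$ are principal submatrices. The matrix $Z$ has rows $z_i^T$, and $Z_S$ keeps those with $i\in S$.

## 3. Exact limits of group network inference

### 3.1. Testing a given pair of nodes

**Condition 1.** We assume the following.

(i) (Network sparsity) $q\gg(\log n)^4$.

(ii) (Weak signals) $(1+\varepsilon_0)q\le d\ll n\theta$ for some constant $\varepsilon_0>0$.

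(iii) (Tolerance and group size) $0\le c_1\ll1$ and $2\le m\ll n$.

Part (i) is the sparsity condition of [7]. No eigengap, eigenvector or covariance condition is imposed.

**Theorem 1.** *Assume Condition 1, $m=2$ and $c_1\gg\sigma$. Let $c_2=c_1+\gamma\sigma$ for a constant $\gamma>0$. Then, in both classes,*
$$
\lim_{n\to\infty}\mathcal R_n=2\Phi\big(-\gamma/\sqrt8\big),
$$
*where $\Phi$ is the standard normal distribution function.*

This is the risk one would have on observing each of the two profiles with independent Gaussian noise of variance $\sigma^2$. In this sense $\sigma^{-2}$ is the minimax Fisher information for one node.

### 3.2. Testing a group of nodes

Define
$$
m_*=\min\Big\{m,\frac d{\theta c_1^2}\Big\},\qquad \Delta_n=\sigma\Big(\sqrt{2\log m}+\sqrt{2\log m_*}\Big),
$$
with $m_*=m$ when $c_1=0$.

**Theorem 2.** *Assume Condition 1 and $m\to\infty$. Let $c_2=c_1+\gamma\Delta_n$ for a constant $\gamma>0$. Then, in both classes:*

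*(i) if $\gamma<1$, then $\mathcal R_n\to1$;*

*(ii) if $\gamma>1$, then $\mathcal R_n\to0$, and a polynomial-time test achieves this.*

For an example, take $\theta=1/2$, $d=2q$ and $m\asymp n/\log n$. Raising $c_1$ from $0$ to $1/\log n$ multiplies the gap by $(1+2^{-1/2})/2+o(1)$. The gap stays of order $n^{-1/4}\sqrt{\log n}$, far below the tolerance.

**Remark 1 (Euclidean distance).** In the MM class with $P=(1-\lambda)\mathbf 1\mathbf 1^T+\lambda I$, we have $\rho_{ij}=\sqrt\lambda\,\|\pi_i-\pi_j\|$ and $\lambda_K(P)=\lambda$. Our lower bounds hold with $K=2$ and this $P$ known, whenever $c_2^2+d/(n\theta)\ll\lambda\ll1$. The exact Euclidean gap in that submodel is therefore $\Delta_n/\sqrt{\lambda_K(P)}$. Theorem 3 of [7] asks for a separation of larger order than $\{\log n/(d_K\lambda_K(P))\}^{1/2}$. Thus $\log n$ can be lowered to $\log m$ and no further, and near the noise level $d_K$ must be replaced by $d_K-q^2/d_K$.

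**Remark 2 (The threshold).** The classes grow as $d$ decreases. Applying Theorem 2(i) with $d=(1+\varepsilon)q$ and small $\varepsilon$ shows that, for $d\le q$, every gap of order $\sqrt{(\log m)/q}$ has risk tending to one.

**Remark 3 (Random coupling).** Place the group on a line at $-c_1,0,c_1,2c_1$, with multiplicities $1,\ m/2-1,\ m/2-1,\ 1$. With probability tending to $1/4$, a uniform matching pairs the first node with a node at $0$ and the last with a node at $c_1$. All coupled distances are then at most $c_1$, although the diameter is $3c_1$. So the constant $1/3$ in Lemma 1 of [7] is sharp. Even without noise, the largest coupled distance cannot separate the hypotheses unless $c_2>3c_1$. For this reason our test uses all pairs.

### 3.3. An optimal test statistic

Fix a small constant $\eta>0$, and put $\bar q^2=(1+\eta)q^2$ and $\bar d=(1-4\eta)d$. Assign the nodes of $\mathcal M$ independently and uniformly to $\lceil1/\eta\rceil$ folds. For each union $F$ of one or two folds, let $S=[n]\setminus F$ and carry out four steps.

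1. **Row variances.** For $l\in S$, regress $(X_{lk})_{k\in S\setminus\{l\}}$ on the eigenvectors of the $\bar K$ largest eigenvalues of $X_{S\setminus\{l\}}$. Let $\mathrm{RSS}_l$ be the residual sum of squares.
2. **Noise filling.** Put $\hat b_l=\max\{\bar q^2-\mathrm{RSS}_l,1\}$ and $\hat\alpha_l=\hat b_l^{1/2}(\sum_{k\in S}\hat b_k)^{-1/4}$. Form $\widetilde X=X_S+(\hat\alpha_k\hat\alpha_lU_{kl})_{k,l\in S}$, where $U$ is a symmetric matrix of independent uniform signs.
3. **Eigen-selection.** Keep the eigenpairs $(t_k,\hat v_k)$ of $\widetilde X$ with $t_k>t_*:=\bar d+\bar q^2/\bar d$, and let $\widehat V$ have columns $\hat v_k$. Put $s_k=(t_k^2-4\bar q^2)^{1/2}$ and $\Sigma=\mathrm{diag}(s_k)$. Obtain $\bar V$ from $\widehat V$ by setting to zero every row with squared norm above $c_2\theta/\log m$.
4. **Embedding.** For $i\in F$, put $\hat z_i=(\theta\Sigma)^{-1/2}\bar V^TX_{i,S}$, where $X_{i,S}=(X_{il})_{l\in S}$. Let $\hat w_i=\hat z_i$ in the MM class and $\hat w_i=\hat z_i/\|\hat z_i\|$ in the DCMM class. Undefined values are set to zero.

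The statistic is
$$
T=\max_{i,j\in\mathcal M}\|\hat w_i-\hat w_j\|,
$$
where each pair is embedded using the union of its own folds. In Theorem 1 we reject when $T>(c_1+c_2)/2$, and the limiting risk approaches the stated value as $\eta\to0$. In Theorem 2(ii) we reject when $T>c_1+(1+\gamma)\Delta_n/2$, and any sufficiently small $\eta$ works.

This test is built to establish the limits, and it uses the parameters of the class. SIMPLE-RC needs no such input and also allows slowly diverging $K$. We do not treat diverging $K$, the constant when $d\asymp n\theta$, or the window $d/q\to1$.

## 4. Roadmap of proofs and related works

For the lower bounds, we put a nearly Gaussian prior on the memberships outside the group. After a vanishing fraction of them is revealed, the edges of a group node behave as independent variables driven by posterior means. Let $Q$ be the mean square of these posterior means. Now add one more node to the network. The van Trees inequality bounds its squared error from below by about $1/(1+Qd^2/q^2)$. By symmetry among the nodes, the same error equals $1-Q$. Hence $Q\le1-q^2/d^2$, and the information $dQ$ is at most $d-q^2/d$. We then hide one outlier at each end of a null configuration.

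For the upper bounds, the added noise gives all rows the same total variance, so the semicircle law applies throughout the class. The weights $s_k$ make the embedding an isometry up to a relative error $o(\Delta_n/c_2)$. This precision is what permits an additive gap much smaller than $c_1$.

The closest works are [7] and Du and Tang [5], who compute the local power of spectral tests for equality of two latent positions under strong signals. Xie and Xu [16] show that, under strong signals, one latent position can be estimated as well as if the others were known. Minimax rates for estimating all positions appear in [10, 17], and lower bounds for global testing in [2]. Kania, Manole, Wasserman and Balakrishnan [11] study how separation rates depend on the tolerance in Gaussian sequence and nonparametric models. We are not aware of an earlier exact minimax result for local network tests with non-sharp nulls or at a bounded signal-to-noise ratio.

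Several ingredients are known. The value $1-q^2/d^2$ is the squared eigenvector overlap of [1]. Its Bayes optimality under a Gaussian prior and Gaussian noise follows from Lelarge and Miolane [14]; see [4] for block models. Revealing a few coordinates to decouple a posterior is due to Montanari [15], and it is combined with the cavity method in [3]. We need the overlap bound in probability, for Bernoulli edges, with side information, and together with a total variation approximation, so we prove it directly. The truncated second moment method is classical [9]. Corrections of out-of-sample principal component scores appear in [13], and equalizing row variances, there by rescaling, appears in [12]. Our only random matrix input is Lemma 1 below, quoted from [7].

## References

[1] Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* **227**.

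[2] Cammarata, L. and Ke, Z. T. (2022). Power enhancement and phase transitions for global testing of the mixed membership stochastic block model. arXiv:2204.11109.

[3] Coja-Oghlan, A., Krzakala, F., Perkins, W. and Zdeborová, L. (2018). Information-theoretic thresholds from the cavity method. *Adv. Math.* **333**.

[4] Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* **6**.

[5] Du, X. and Tang, M. (2021). Hypothesis testing for equality of latent positions in random graphs. arXiv:2105.10838.

[6] Fan, J., Fan, Y., Han, X. and Lv, J. (2022). SIMPLE: Statistical inference on membership profiles in large networks. *J. R. Stat. Soc. Ser. B* **84**.

[7] Fan, J., Fan, Y., Lv, J. and Yang, F. (2022). SIMPLE-RC: Group network inference with non-sharp nulls and weak signals. arXiv:2211.00128.

[8] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1**.

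[9] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

[10] Jin, J. and Ke, Z. T. (2017). A sharp lower bound for mixed-membership estimation. arXiv:1709.05603.

[11] Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

[12] Landa, B., Zhang, T. and Kluger, Y. (2022). Biwhitening reveals the rank of a count matrix. *SIAM J. Math. Data Sci.* **4**.

[13] Lee, S., Zou, F. and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.* **38**.

[14] Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* **173**.

[15] Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19**.

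[16] Xie, F. and Xu, Y. (2023). Efficient estimation for random dot product graphs via a one-step procedure. *J. Amer. Statist. Assoc.* **118**.

[17] Yan, H. and Levin, K. (2023). Minimax rates for latent position estimation in the generalized random dot product graph. arXiv:2307.01942.

---

# Supplementary Material

Implicit constants may depend on $\bar K,\kappa,\varepsilon_0,\gamma$ and $\eta$. We write "w.h.p." for "with probability tending to one", TV for total variation distance and KL for Kullback–Leibler divergence. We often use Pinsker's inequality and the bound
$$
\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v))\le\frac{(u-v)^2}{v(1-v)}.
$$
Put $r=\sigma\sqrt{\log m}$. In both theorems, $\sigma^2\asymp1/d$ and $r\lesssim c_2\ll1$. Since $d/\theta\ge\sqrt n$, we also have $m_*\ge\sqrt m$ for large $n$.

## A. Posterior means and spiked eigenvectors

### A.1. What the network reveals about one node

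Let $f=\varphi^2$ be a probability density of variance one, where $\varphi$ is smooth, even and compactly supported. Its Fisher information is $J=4\int\varphi'^2\ge1$. Smoothly truncating the normal density and rescaling makes $J$ as close to one as we wish.

Let $x_1,\dots,x_N$ be i.i.d. from $f$. Given $x$, draw independently the edges $G_{kl}\sim\mathrm{Ber}(p+\beta_0x_kx_l)$ for $k<l$, and side observations $\Xi_l\sim\nu_{x_l}$. Assume that
$$
p\le\tfrac12,\qquad Np\gg(\log N)^6,\qquad \frac{N\beta_0^2}{p(1-p)}\to\chi'\in(1,\infty),\qquad \sup_{u\in\mathrm{supp}f}\mathrm{TV}(\nu_u,\nu_0)\to0. \tag{A.1}
$$
A *round* reveals each $x_l$ independently with probability $\delta=(\log N)/\sqrt{Np}$. Let $\mathcal F_j$ consist of $G$, $\Xi$ and the outcomes of $j$ independent rounds.

**Proposition 1.** *There is a deterministic $j=j_N$ such that the following hold for $\mathcal F=\mathcal F_j$, $\hat x_l=\mathbb E[x_l\mid\mathcal F]$ and $\widehat Q=N^{-1}\sum_l\hat x_l^2$.*

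*(i) Let $a\asymp p$, $a\le1/2$ and $\beta_1^2,\beta_2^2\lesssim p(\log N)/N$. Given $(x,\mathcal F)$, draw independent $Y_{il}\sim\mathrm{Ber}(a+\beta_ix_l)$ for $i=1,2$ and $l\le N$. Replacing $x_l$ by $\hat x_l$ in these probabilities changes the law of $(\mathcal F,Y)$ by $o(1)$ in total variation, uniformly in $a,\beta_1,\beta_2$.*

*(ii) We have $\widehat Q\le Q_*+o_P(1)$, where $Q_*$ is the largest root of $(1-Q)(J+\chi'Q)=1$.*

### A.2. Spiked eigenvectors

The next lemma restates Lemma 2 and Theorem 11 of [7]. When all row variances sum to one, the quadratic vector equation there is solved by the semicircle law $\mu_{sc}$ on $[-2,2]$.

**Lemma 1 ([7]).** *Let $W$ be a real symmetric $N\times N$ matrix with independent centered entries on and above the diagonal. Suppose that $|W_{kl}|\le1/q'$, $\mathbb EW_{kl}^2\lesssim1/N$ and $q'\gg(\log N)^4$.*

*(i) If $\sum_l\mathbb EW_{kl}^2\le1$ for all $k$, then $\|W\|\le2+o(1)$ w.h.p.*

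*(ii) If all these sums equal one, then for deterministic unit vectors $u,v$ and any constant $\varepsilon>0$, w.h.p.*
$$
\Big|u^T(z-W)^{-1}v-u^Tv\int\frac{\mu_{sc}(dy)}{z-y}\Big|\lesssim\frac{\log N}{q'|z|^2}\qquad\text{for all complex }z\text{ with }\mathrm{Re}\,z>2+\varepsilon .
$$

From now on, $\eta\le1/12$ is small enough that $\bar d\ge(1+\varepsilon_0/2)\bar q$.

**Proposition 2.** *Assume Condition 1, and let $H$ belong to either class. Let $S$ be deterministic, with $|S|\ge n/2$ and $Z_S^TZ_S\succeq(1-3\eta)Z^TZ$. Then w.h.p. Step 3 keeps exactly $K$ eigenpairs, and there is an orthogonal matrix $O$ such that $B=\sqrt\theta\,\Sigma^{-1/2}\widehat V^TZ_S$ satisfies*
$$
\|B-O\|\lesssim\frac{\log n}d .
$$
*Moreover, w.h.p. $\|H_S\hat v_k\|\lesssim s_k$ for all $k\le K$.*

## B. Proofs of Theorems 1 and 2

### B.1. Lower bounds

Passing to a subsequence, we may assume that $d^2/q^2\to\chi\in(1,\infty]$. Fix $\eta$, and choose $f$ with $J\le1+\eta$.

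**Step 1: the model.** Take $K=2$ and $P=(1-\lambda)\mathbf 1\mathbf 1^T+\lambda I$, where $c_2^2+d/(n\theta)\ll\lambda\ll1$. Give each node a scalar position $\xi_i$ and the profile
$$
\pi_i=\tfrac12\big(1+\xi_i\sqrt{2/\lambda},\ 1-\xi_i\sqrt{2/\lambda}\big)^T,\qquad\text{so that}\qquad \pi_i^TP\pi_j=1-\lambda/2+\xi_i\xi_j .
$$
All positions below are $o(\sqrt\lambda)$, so these are probability vectors. Put $\vartheta_l=\sqrt\theta$ outside $\mathcal M$ and $\vartheta_i=\kappa'\sqrt\theta$ on $\mathcal M$. Here $\kappa'=1$ in the MM class and $\kappa'=\kappa(1-\lambda/2)^{-1/2}$ in the DCMM class. The bounds on $\|z_i\|$ then hold for large $n$.

For the $N=n-m$ nodes outside $\mathcal M$, let $\xi_l=\tau x_l$, with $x_l$ i.i.d. from $f$ and $\tau^2=(1+\eta)d/(N\theta)\to0$. By the law of large numbers, the second eigenvalue of $H_{[n]\setminus\mathcal M}$ is $(1+o_P(1))N\theta\tau^2$. By interlacing, $d_2\ge d$ w.h.p.

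**Step 2: the hypotheses.** Split $\mathcal M$ into sets $\mathcal M_-$ and $\mathcal M_+$ of sizes $m_-$ and $m_+$. Take $m_+=1$ in Theorem 1 and $m_+=\lceil m_*/(\log m)^2\rceil$ in Theorem 2. In both cases
$$
m_+\theta c_1^2\log m\ll d. \tag{B.1}
$$
In Theorem 2 we also have $\log m_-=(1+o(1))\log m$ and $\log m_+=(1+o(1))\log m_*$.

The distance between positions $\xi\le\xi'$ is $\xi'-\xi$ in the MM class. In the DCMM class it is $2\sin\{(\phi(\xi')-\phi(\xi))/2\}$, where $\phi(\xi)=\arctan(\xi/\sqrt{1-\lambda/2})$. In both classes its partial derivatives in $\xi$ and $\xi'$ are $-1+o(1)$ and $1+o(1)$ on the range we use. Choose $\bar c=(1+o(1))c_1$ at distance exactly $c_1$ from position $0$.

Under the null prior, the group positions are $\xi_i^0=0$ on $\mathcal M_-$ and $\xi_i^0=\bar c$ on $\mathcal M_+$. Under the alternative prior, we choose one node uniformly from each set, independently. We move the first to $-\zeta_-$ and the second to $\bar c+\zeta_+$, where
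$$
(\zeta_-,\zeta_+)=(1+\eta)\gamma\sigma\times\begin{cases}(1/2,\ 1/2)&\text{in Theorem 1},\\ (\sqrt{2\log m},\ \sqrt{2\log m_*})&\text{in Theorem 2}.\end{cases}
$$
These two outliers are at distance $c_1+(1+o(1))(\zeta_-+\zeta_+)\ge c_2$. Each prior therefore gives its hypothesis probability $1-o(1)$. If $\mathbb P_0$ and $\mathbb P_1$ are the resulting laws of $X$, then
$$
\mathcal R_n\ge1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)-o(1). \tag{B.2}
$$

**Step 3: edges within the group.** Given the two outliers, these edges are independent of all the others. The alternative changes at most $2m_+$ of their probabilities by $O(\theta c_1r)$, and one of them by a further $O(\theta r^2)$. The KL divergence is $O(m_+\theta c_1^2r^2+\theta r^4)$, which is $o(1)$ by (B.1). We may thus give these edges their null law under both priors and discard them.

**Step 4: removing the tolerance.** Put $p=\theta(1-\lambda/2)$, $a=\kappa'p$ and $\mu=\kappa'\theta\tau$. The graph $G$ outside $\mathcal M$ has edge probabilities $p+\theta\tau^2x_kx_l$. An edge from $i\in\mathcal M$ to $l\notin\mathcal M$ has probability $a+\mu\xi_ix_l$, and
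$$
\frac{N\mu^2}{a(1-a)}=\frac{(1+\eta+o(1))\,d}{\kappa^{-1}-\theta}=\frac{1+\eta+o(1)}{\sigma^2(1-1/\chi)} . \tag{B.3}
$$
Given all positions, introduce independent variables
$$
\Xi_{il}\sim\mathrm{Ber}\Big(a+\frac{\mu\xi_i^0x_l}\eta\Big),\qquad Y_{il}\sim\mathrm{Ber}\Big(a+\frac{\mu(\xi_i-\xi_i^0)x_l}{1-\eta}\Big).
$$
Choose $\Xi_{il}$ with probability $\eta$ and $Y_{il}$ otherwise, independently over $(i,l)$. This reproduces the edges $X_{il}$ under both priors. It therefore suffices to bound the total variation distance for the observation $(G,\Xi,Y)$.

The law of $(x,G,\Xi)$ is the same under both priors. All rows of $Y$ are i.i.d. $\mathrm{Ber}(a)$ noise, except the two outlier rows under the alternative. These have means $a+\beta_\pm x_l$, where
$$
\beta_\pm=\pm\frac{\mu\zeta_\pm}{1-\eta},\qquad \beta_\pm^2\lesssim\frac{p\log N}N .
$$

**Step 5: replacing $x$ by its posterior mean.** Suppose that $\chi<\infty$. Given $x_l$, the column $\Xi_l=(\Xi_{il})_{i\in\mathcal M}$ has KL divergence from pure noise of order at most
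$$
m_+\mu^2c_1^2/a\asymp m_+c_1^2d/n\ll d^2/(n\theta)\asymp1,
$$
by (B.1). So (A.1) holds with $\beta_0=\theta\tau^2$ and $\chi'=(1+\eta)^2\chi$. Give the tester the larger observation $(\mathcal F,Y)$, with $\mathcal F$ from Proposition 1. By part (i), applied to each choice of outliers, we may replace $x_l$ by $\hat x_l$ in the outlier rows at a cost $o(1)$. Part (ii) bounds $\widehat Q$, and $Q_*\to1-1/\chi$ as $\eta\to0$.

If $\chi=\infty$, let $\mathcal F$ consist of $(x,G,\Xi)$. Then $\hat x=x$ and $\widehat Q\to1$ in probability.

In either case, (B.3) gives w.h.p.
$$
I_\pm:=\frac{\beta_\pm^2N\widehat Q}{a(1-a)}\le(1+\epsilon_\eta)\frac{\zeta_\pm^2}{\sigma^2}, \tag{B.4}
$$
where $\epsilon_\eta\to0$ as $\eta\to0$. The law of $\mathcal F$ is the same under both priors, so we condition on a value for which (B.4) holds.

The likelihood ratio $L$ of an outlier row against a noise row is now a product over $l$. Each term of $\log L$ is $O(|\beta_\pm|/a)=o(1)$. A Taylor expansion shows that $\log L$ has mean $(\frac12+o(1))I_\pm$ for an outlier row and $-(\frac12+o(1))I_\pm$ for a noise row. Its variance is $(1+o(1))I_\pm$ in both cases.

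**Step 6: Theorem 1.** Here the two outliers are known. Put $I=I_-+I_+$, so that $I\le(1+\epsilon_\eta)(1+\eta)^2\gamma^2/2$. By the Lindeberg central limit theorem, or by Pinsker's inequality if $I\to0$, the conditional total variation distance is $2\Phi(\sqrt I/2)-1+o(1)$. Using (B.2) and letting $\eta\to0$ gives
$$
\liminf_n\mathcal R_n\ge2\Phi(-\gamma/\sqrt8).
$$

**Step 7: Theorem 2(i).** Since $\gamma<1$, we can choose $\eta$ and $\varepsilon>0$ so that $I_\pm\le2(1-2\varepsilon)\log m_\pm$ for large $n$. Consider either block, with $k=m_\pm$ rows. Its likelihood ratio is $\bar L=k^{-1}\sum_iL_i$, where the $L_i$ are i.i.d. under the null.

Let $L_i'=L_i\mathbf 1\{L_i\le k^{1-\varepsilon}\}$. The null mean of $L_i'$ is the probability that an outlier row has $\log L\le(1-\varepsilon)\log k$. This tends to one by Chebyshev's inequality. The null variance of $k^{-1}\sum_iL_i'$ is at most $k^{-\varepsilon}$. Hence $\mathbb E_0|\bar L-1|\to0$.

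Given $\mathcal F$, the two blocks are independent under both laws. The total variation distance therefore tends to zero, and (B.2) gives $\mathcal R_n\to1$. ∎

### B.2. Upper bounds

It suffices to bound the errors along an arbitrary sequence of mean matrices in the class.

**Step 1: the folds.** Write $H=VDV^T$, and let $V(i)$ be the $i$th row of $V$, viewed as a column. Then $d\|V(i)\|^2\le h_{ii}\le\theta$. For each union $F$ of one or two folds, the matrix $\sum_{i\in F}V(i)V(i)^T$ has mean at most $2\eta I$. Its expected squared Frobenius deviation is at most
$$
\sum_i\|V(i)\|^4\le K\theta/d\to0 .
$$
So w.h.p. it is at most $3\eta I$, which gives $Z_S^TZ_S\succeq(1-3\eta)Z^TZ$. There are boundedly many sets $F$, so we treat one at a time. We condition on the folds and on $\widetilde X$, on the event of Proposition 2. The vectors $X_{i,S}$, $i\in F$, are independent of these and of each other.

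**Step 2: the bias.** Put $s_*=\bar d-\bar q^2/\bar d$, so that $s_k\ge s_*\asymp d$. Let $\bar B=\sqrt\theta\,\Sigma^{-1/2}\bar V^TZ_S$. At most $K\log m/(c_2\theta)$ rows of $\widehat V$ are set to zero, and $\|z_l\|\le1$. Hence
$$
\|\bar B-B\|\le\Big(\frac{K\log m}{s_*c_2}\Big)^{1/2}\lesssim\frac r{\sqrt{c_2}} .
$$
Also $(\log n)/d\ll r$. The quantity $\omega=\|\bar B-O\|$ therefore satisfies
$$
\omega\to0,\qquad \omega c_2\ll r. \tag{B.5}
$$

**Step 3: the noise.** Let $n_i=1$ in the MM class and $n_i=\|z_i\|$ in the DCMM class. Then
$$
\frac{\hat z_i}{n_i}=\bar Bw_i+\bar\sigma\Lambda e_i,\qquad e_i=\frac{\bar V^T(X_{i,S}-\mathbb EX_{i,S})}{n_i\sqrt{\theta(\kappa^{-1}-\theta)}},
$$
where $\bar\sigma^2=(\kappa^{-1}-\theta)/s_*$ and $\Lambda=(s_*\Sigma^{-1})^{1/2}\preceq I$. Note that $\bar\sigma/\sigma\to1$ as $\eta\to0$, uniformly in $n$.

Since $h_{il}\le\theta n_i\le1/2$,
$$
\mathrm{var}(X_{il})\le\theta n_i(1-\theta n_i)\le n_i^2\theta(\kappa^{-1}-\theta).
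$$
For a unit vector $u$, the variable $u^Te_i$ thus has variance at most one. It is a sum of independent centered terms, each $O(\sqrt{c_2/\log m})$. When $m\to\infty$, Bernstein's inequality and a fixed finite net of the sphere give the following. For $k\in\{m,m_*\}$ and any conditionally deterministic set $\mathcal A\subset F$ with $|\mathcal A|\lesssim k$,
$$
\max_{i\in\mathcal A}\|e_i\|\le(1+\eta)\sqrt{2\log k}\quad\text{w.h.p.} \tag{B.6}
$$
For a single node, $\|e_i\|=O_P(1)$.

**Step 4: linearization.** Let $y_{ij}=O(w_i-w_j)$. Let $A_i=I$ in the MM class, and let $A_i$ be the projection orthogonal to $Ow_i$ in the DCMM class. Uniformly over $i,j\in F$,
$$
\hat w_i-\hat w_j=y_{ij}+\bar\sigma(A_i\Lambda e_i-A_j\Lambda e_j)+O(\omega\rho_{ij})+o_P(r). \tag{B.7}
$$
This is immediate in the MM class. In the DCMM class, expanding $v\mapsto v/\|v\|$ at $\bar Bw_i$ gives
$$
\hat w_i=\frac{\bar Bw_i}{\|\bar Bw_i\|}+\bar\sigma A_i\Lambda e_i+O\big((\omega+\bar\sigma\|e_i\|)\,\bar\sigma\|e_i\|\big).
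$$
The map $w\mapsto\bar Bw/\|\bar Bw\|-Ow$ has derivative $O(\omega)$ on the unit sphere, and $\bar\sigma\max_i\|e_i\|=O_P(r)$. This proves (B.7). In both classes we also have $\|A_iy_{ij}-y_{ij}\|\le\rho_{ij}^2/2$, and likewise for $A_j$.

**Step 5: Theorem 1.** Let $\mathcal M=\{1,2\}$. If $\rho_{12}\le c_1/2$ or $\rho_{12}\ge2c_2$, the test is correct w.h.p., by (B.7) and $c_1\gg\sigma$. Otherwise $\sigma\ll\rho_{12}\le2c_2$. With $u=y_{12}/\rho_{12}$, expanding the norm in (B.7) and using (B.5) gives
$$
T=\rho_{12}+\bar\sigma\,u^T(A_1\Lambda e_1-A_2\Lambda e_2)+o_P(\sigma).
$$
The factor multiplying $\bar\sigma$ is a sum of uniformly small, independent, centered terms with total variance at most two. By the Lindeberg central limit theorem, each error probability is at most $\Phi(-\gamma\sigma/(\sqrt8\,\bar\sigma))+o(1)$. Letting $\eta\to0$ completes the proof of Theorem 1.

**Step 6: power in Theorem 2(ii).** Fix a pair with $\rho_{ij}\ge c_2$. Its noise term in (B.7) is $O_P(\sigma)=o_P(r)$. By (B.5),
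$$
T\ge(1-O(\omega))\rho_{ij}-o_P(r)\ge c_2-o_P(r).
$$
Since $\gamma>(1+\gamma)/2$, the test rejects w.h.p.

**Step 7: size in Theorem 2(ii).** Assume $H_0$. We claim that
$$
T\le c_1+(1+\eta)(\bar\sigma/\sigma)\Delta_n+o_P(r), \tag{B.8}
$$
which finishes the proof for small $\eta$. Put $\bar r=(1+\eta)\bar\sigma\sqrt{2\log m}$. By (B.6), w.h.p. $\bar\sigma\|e_i\|\le\bar r$ for all $i\in F$.

If $c_1<4\bar r$, then $d/(\theta c_1^2)\gtrsim d^2/(\theta\log m)\gtrsim n/\log m$. Hence $\log m_*=(1+o(1))\log m$, and (B.8) follows from (B.7) by the triangle inequality.

Now suppose that $c_1\ge4\bar r$. Call $i\in F$ *heavy* if $\|\Lambda Bw_i\|>\eta c_1$. Since $Z^TZ\preceq2Z_S^TZ_S$, Proposition 2 gives
$$
\sum_{i\in F}\|\Lambda Bw_i\|^2\le\frac2{\kappa^2}\|\Lambda BZ_S^T\|_F^2=\frac{2s_*}{\kappa^2\theta}\sum_k\frac{\|H_S\hat v_k\|^2}{s_k^2}\lesssim\frac d\theta .
$$
The heavy nodes thus form a conditionally deterministic set of size $O(m_*)$. Apply (B.6) to this set with $k=m_*$. The triangle inequality then gives the bound in (B.8) for every pair containing a heavy node.

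If neither $i$ nor $j$ is heavy, then for large $n$
$$
\|\Lambda A_iy_{ij}\|\le2\eta c_1+\|B-O\|c_1+c_1^2/2\le3\eta c_1,
$$
and the same holds for $A_j$. Using $\eta\le1/12$ and $4\bar r\le c_1$, we obtain
$$
\|y_{ij}+\bar\sigma(A_i\Lambda e_i-A_j\Lambda e_j)\|^2\le c_1^2+12\eta c_1\bar r+4\bar r^2\le(c_1+\bar r)^2 .
$$
This proves (B.8). ∎

## C. Proofs of Propositions 1 and 2

### C.1. Proof of Proposition 1

**Choice of $j$.** The sequence $Q_j=\mathbb E(\mathbb E[x_1\mid\mathcal F_j])^2$ is nondecreasing and lies in $[0,1]$. By the pigeonhole principle, some $j\le1/(\delta\log N)$ satisfies
$$
Q_{j+2}-Q_j\lesssim\delta\log N\ll1/\log N .
$$
Fix this $j$. Let $\mathcal G\supset\mathcal F$ be any observation that can be generated from $\mathcal F_{j+2}$ and independent randomness. Orthogonality of martingale increments and exchangeability give
$$
\mathbb E\big(\mathbb E[x_l\mid\mathcal G]-\hat x_l\big)^2\le Q_{j+2}-Q_j\ll1/\log N\qquad(1\le l\le N). \tag{C.1}
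$$

**Part (i).** Row $i$ of $Y$ can be generated from round $j+i$. Draw $Y_{il}$ from $\mathrm{Ber}(a+\beta_ix_l/\delta)$ if that round reveals $x_l$, and from $\mathrm{Ber}(a)$ otherwise. This is allowed because $|\beta_i|/\delta\lesssim p/\sqrt{\log N}$. It gives the required law conditionally on $(x,\mathcal F)$.

Order the entries of $Y$, and let $\mathcal G_{il}$ consist of $\mathcal F$ and the entries before $Y_{il}$. Given $\mathcal G_{il}$, the entry $Y_{il}$ is Bernoulli with mean $a+\beta_i\mathbb E[x_l\mid\mathcal G_{il}]$. By the chain rule and (C.1), the KL divergence between the two laws of $(\mathcal F,Y)$ is at most a constant times
$$
\sum_{i,l}\frac{\beta_i^2}p\,\mathbb E\big(\mathbb E[x_l\mid\mathcal G_{il}]-\hat x_l\big)^2\lesssim(Q_{j+2}-Q_j)\log N\to0 .
$$
Pinsker's inequality proves (i).

**Part (ii).** Add a node $0$ with an independent $x_0\sim f$. Let $\mathcal F'\supset\mathcal F$ be the same kind of observation for the $N+1$ nodes, with the same $p,\beta_0,\nu,\delta$ and $j$. Put
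$$
\hat x_l'=\mathbb E[x_l\mid\mathcal F'],\qquad \widehat Q'=\frac1{N+1}\sum_{l=0}^N\hat x_l'^{\,2}.
$$
Given $x_0$, the new edges form a row as in part (i), with $a=p$ and $\beta_1=\beta_0x_0$. So $\mathcal F'$ can be generated from $\mathcal F_{j+1}$ and independent randomness. By (C.1) and the boundedness of the $x_l$,
$$
\mathbb E|\widehat Q'-\widehat Q|\to0. \tag{C.2}
$$

For $u\ge0$, define the nonnegative Lipschitz function
$$
\Psi(u)=\Big(\frac1{J+\chi'u}-(1-u)\Big)_+ .
$$
We estimate $\mathcal E=\mathbb E[\Psi(\widehat Q)(x_0-\hat x_0')^2]$ in two ways.

First, $\widehat Q'$ is $\mathcal F'$-measurable and invariant under relabeling the $N+1$ nodes. Therefore
$$
\mathbb E\big[\Psi(\widehat Q')(x_0-\hat x_0')^2\big]=\mathbb E\Big[\Psi(\widehat Q')\,\frac1{N+1}\sum_{l=0}^N\big(x_l^2-\hat x_l'^{\,2}\big)\Big].
$$
By (C.2) and the law of large numbers,
$$
\mathcal E=\mathbb E\big[\Psi(\widehat Q)(1-\widehat Q)\big]+o(1). \tag{C.3}
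$$

Second, modify the law of $(x_0,\mathcal F')$ in three ways:

* never reveal $x_0$;
* draw $\Xi_0$ from $\nu_0$;
* given $(x_0,\mathcal F)$, draw the edges $G_{0l}$ independently from $\mathrm{Ber}(p+\beta_0x_0\hat x_l)$.

Each change costs $o(1)$ in total variation, by $j\delta\le1/\log N$, by (A.1), and by part (i), respectively. The integrand in $\mathcal E$ is a bounded function of $(x_0,\mathcal F')$, so $\mathcal E$ changes by $o(1)$.

Under the modified law and given $\mathcal F$, the parameter $x_0$ has prior $f$. The remaining data have Fisher information
$$
\sum_{l=1}^N\frac{\beta_0^2\hat x_l^2}{(p+\beta_0x_0\hat x_l)(1-p-\beta_0x_0\hat x_l)}=(\chi'+o(1))\widehat Q,
$$
uniformly in $x_0$. The van Trees inequality [8] states that the Bayes mean squared error of any estimator is at least the reciprocal of $J$ plus the prior mean of the Fisher information. Applying it to $\hat x_0'$, conditionally on $\mathcal F$, gives
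$$
\mathcal E\ge\mathbb E\Big[\frac{\Psi(\widehat Q)}{J+\chi'\widehat Q}\Big]-o(1). \tag{C.4}
$$

Subtracting (C.3) from (C.4) yields $\mathbb E\,\Psi(\widehat Q)^2\to0$. The variable $\widehat Q$ is bounded, and $\Psi$ is continuous and positive on $(Q_*,\infty)$. This proves (ii). ∎

### C.2. Proof of Proposition 2

All bounds in this proof hold w.h.p.

**Step 1: the row variances.** By Lemma 1(i), $\|X_S-H_S\|\lesssim q$. The same bound then holds for all principal submatrices. Fix $l\in S$, put $S'=S\setminus\{l\}$, and let $\mathcal P_l$ be the projection used in the regression. Since $H$ has rank at most $\bar K$, Weyl's inequality gives $\lambda_{\bar K+1}(X_{S'})\le\|X_{S'}-H_{S'}\|$. Hence
$$
\theta\|(I-\mathcal P_l)Z_{S'}\|^2=\|(I-\mathcal P_l)H_{S'}(I-\mathcal P_l)\|\le2\|X_{S'}-H_{S'}\|\lesssim q .
$$
The vector $h=\mathbb EX_{l,S'}=\theta Z_{S'}z_l$ therefore satisfies $\|(I-\mathcal P_l)h\|^2\lesssim q$. Also $\|h\|\le q$.

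The projection $\mathcal P_l$ has rank $\bar K$ and is independent of $X_{l,S'}$. The inequalities of Hoeffding and Bernstein give, simultaneously for all $l$,
$$
\|\mathcal P_l(X_{l,S'}-h)\|\lesssim\sqrt{\log n},\qquad \|X_{l,S'}\|^2=\sum_{k\in S'}h_{lk}+O(q\sqrt{\log n}).
$$
Consequently,
$$
\mathrm{RSS}_l=\|X_{l,S'}\|^2-\|\mathcal P_lX_{l,S'}\|^2=\sum_{k\in S'}h_{lk}(1-h_{lk})+O(q\sqrt{\log n}). \tag{C.5}
$$

**Step 2: the filled noise.** Let
$$
b_l=\bar q^2-\sum_{k\in S\setminus\{l\}}h_{lk}(1-h_{lk})\in[\eta q^2,\bar q^2],
$$
and define $\alpha_l$ from $b_l$ as $\hat\alpha_l$ was defined from $\hat b_l$. Then $\alpha_l^2\asymp\sqrt\theta$ and $\alpha_l^2\sum_k\alpha_k^2=b_l$. The matrix
$$
\widetilde W=X_S-\mathbb EX_S+(\alpha_k\alpha_lU_{kl})_{k,l}
$$
has independent, centered, bounded entries with variances $O(\theta)$. The variances in each row sum to exactly $\bar q^2$. So both parts of Lemma 1 apply to $\widetilde W/\bar q$.

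By (C.5), $\hat\alpha_l/\alpha_l=1+O(\sqrt{\log n}/q)$ uniformly in $l$. Moreover $\|(\alpha_k\alpha_lU_{kl})_{k,l}\|\lesssim q$ and $\|H_S-\mathbb EX_S\|\le1$. Thus $W=\widetilde X-H_S$ satisfies
$$
\|W-\widetilde W\|\lesssim\sqrt{\log n},\qquad\|W\|\le(2+o(1))\bar q .
$$

For the rest of the proof, write $H_S=VDV^T$, where $D\succeq(1-3\eta)d\,I_K$. Define
$$
R(t)=(t-W)^{-1},\qquad M(t)=V^TR(t)V,\qquad g(t)=\int\frac{\mu_{sc}(dy)}{t-\bar qy}=\frac{t-\sqrt{t^2-4\bar q^2}}{2\bar q^2}.
$$
Choose a constant $\varepsilon>0$ with $t_*\ge(2+2\varepsilon)\bar q$. Lemma 1(ii) and the resolvent identity give $\|M(t)-g(t)I\|\lesssim(\log n)/|t|^2$ whenever $\mathrm{Re}\,t>(2+\varepsilon)\bar q$. By Cauchy's estimate, for all real $t\ge t_*$,
$$
\|M(t)-g(t)I\|\lesssim\frac{\log n}{t^2},\qquad\|M'(t)-g'(t)I\|\lesssim\frac{\log n}{t^3}. \tag{C.6}
$$

**Step 3: the number of selected eigenvalues.** The matrix $R(t_*)$ is positive definite. By Sylvester's law of inertia, the number of eigenvalues of $\widetilde X$ above $t_*$ equals the number of eigenvalues of $D^{1/2}M(t_*)D^{1/2}$ above one. Since $g(t_*)=1/\bar d$, (C.6) shows that
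$$
D^{1/2}M(t_*)D^{1/2}\succeq(1-o(1))\frac{1-3\eta}{1-4\eta}\,I_K .
$$
Exactly $K$ eigenvalues are therefore selected. They satisfy $s_k\asymp t_k\gtrsim d$.

**Step 4: the isometry.** Put $\omega_0=(\log n)/d$ and $u_k=DV^T\hat v_k$. The eigenvector equation reads $\hat v_k=R(t_k)Vu_k$. The matrix $V^TR(t_k)R(t_l)V$ is the average of $-M'$ over the interval between $t_k$ and $t_l$. So (C.6) and the orthonormality of the $\hat v_k$ give
$$
\mathbf 1\{k=l\}=\Gamma_{kl}\,u_k^Tu_l+O\Big(\frac{\omega_0\|u_k\|\|u_l\|}{t_kt_l}\Big),
$$
where
$$
\Gamma_{kl}=\int\frac{\mu_{sc}(dy)}{(t_k-\bar qy)(t_l-\bar qy)}\asymp\frac1{t_kt_l},\qquad\Gamma_{kk}=-g'(t_k)=\frac{g(t_k)}{s_k}.
$$
Taking $k=l$ shows that $\|H_S\hat v_k\|=\|u_k\|\asymp t_k\asymp s_k$, which is the last claim of the proposition. Substituting this back gives
$$
u_k^Tu_l=\mathbf 1\{k=l\}\frac{s_k}{g(t_k)}+O(\omega_0t_kt_l).
$$

Label each pair so that $t_l\le t_k$. Since $V^T\hat v_k=M(t_k)u_k$, another use of (C.6) yields
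$$
\hat v_l^TH_S\hat v_k=u_l^TM(t_k)u_k=s_k\mathbf 1\{k=l\}+O(\omega_0t_l).
$$
Because $t_l\lesssim\sqrt{s_ks_l}$, it follows that
$$
BB^T=\Sigma^{-1/2}\widehat V^TH_S\widehat V\,\Sigma^{-1/2}=I+O(\omega_0).
$$
The matrix $B$ is square, so the orthogonal factor $O$ in its polar decomposition satisfies $\|B-O\|\lesssim\omega_0$. ∎
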